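# Exponential Lower Bounds for Bounding Weighted Max-SAT by Constraint Propagation with Capacity Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of iterations of the method of Dlask and Werner (2024), which improves a dual solution of a linear program along infeasibility certificates found by constraint propagation. Capacity scaling is known to make this method finite. We show that it does not make their Weighted Max-SAT algorithm even pseudo-polynomial. Suppose that the threshold falls from at least the largest weight to at most 1, by a bounded factor at a time, and that every phase is completed. Then there are Horn Max-3SAT instances with $O(n)$ clauses and integer weights $O(W)$ on which the algorithm, started from zero, makes at least $2^nW$ iterations under *every* propagation order and *every* such schedule. For final threshold 1, this is tight up to the constant in the exponent. For Max-2SAT, the number of iterations is polynomial. We also give instances of constant size with weights $O(W)$ that need $\Omega(W)$ iterations under freely chosen thresholds, both for Max-SAT (after one standard iteration) and for the Virtual Arc Consistency (VAC) algorithm. Finally, we show that one iteration with an anti-chronological certificate can achieve more than $W$ iterations with chronological certificates.

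## 1. Introduction

Linear programming (LP) relaxations of combinatorial problems are often too large to be solved exactly, and one settles for a good feasible solution of the dual. Dlask and Werner (2024) proposed a general scheme for improving such a solution. Each iteration tries to refute the complementary slackness conditions by constraint propagation and turns the refutation into an improving direction. For the Weighted CSP (WCSP), this essentially yields the VAC algorithm (Cooper, de Givry, Sanchez, Schiex, Zytnicki, & Werner, 2010) and the Augmenting DAG algorithm (Koval & Schlesinger, 1976; Werner, 2007). For Weighted Max-SAT, it yields a new algorithm that performs well in experiments.

A single iteration is cheap, so the efficiency of the scheme depends on the number of iterations. This number is controlled by *capacity scaling*: dual constraints with slack at most $\theta$ are treated as active, and the threshold $\theta$ is gradually lowered. WCSP solvers use the same device (Montalbano, de Givry, & Katsirelos, 2025). For maximum flow, capacity scaling makes the augmenting path method polynomial, and so does a suitable choice of paths (Edmonds & Karp, 1972; Ahuja, Magnanti, & Orlin, 1993). It is natural to hope that capacity scaling with a suitable propagation order does the same here.

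In this article, we show that it does not. Assuming exact arithmetic, we obtain the following results.

- On Horn Max-3SAT instances with $O(n)$ clauses and weights bounded by a constant, the Max-SAT algorithm can need $2^n$ iterations. This holds for all propagation orders and all schedules that go from the largest weight down to 1 with a bounded ratio, provided that each phase is completed (Theorem 1). The upper bounds in Section 2.2 show that the single-exponential growth cannot be increased and that the clause length cannot be reduced.
- Ending phases early does not give a polynomial algorithm for reaching a fixed point. On an instance with 15 clauses and weights $O(W)$, once the first iteration has been made in the standard way, every threshold policy either makes $W$ iterations or stops $\Omega(W)$ above the optimum, at a point that propagation can still improve (Theorem 2).
- The VAC algorithm has an analogous $\Omega(W)$ lower bound on a binary WCSP with nine variables. A variant of this instance separates chronological from anti-chronological certificates (Theorem 3). Their comparison was proposed by Dlask and Werner (2024, Section 5.2).

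The closest earlier results are the following. Cooper et al. (2010, Appendix A) exhibit an infinite run of VAC without a threshold. Dlask and Werner (2024, Theorems 6 and 7) prove finiteness for positive thresholds, and their Appendix B shows a single iteration in which the two kinds of certificates differ in gain by a factor of two. We know of no earlier superpolynomial lower bound for these algorithms that allows capacity scaling or covers all propagation orders.

Exponential examples built from levels, each twice as active as the next, go back to Klee and Minty (1972). Lower bounds valid for all improving sequences are known for local search in valued CSPs (Kaznatcheev & Volgering, 2026; Heimann, Hoang, & Hougardy, 2026), where the search moves among discrete assignments rather than dual solutions. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) study cases where propagation itself is slow, whereas here every single propagation is fast. For the related message-passing methods, Voráček and Werner (2024) prove an $O(1/\varepsilon)$ upper bound with an instance-dependent constant.

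## 2. The Algorithm for Weighted Max-SAT

We recall the algorithm from Dlask and Werner (2024, Section 6). An instance has variables $V$ and clauses $C$ with weights $w_c>0$. Let $C_i^+$ and $C_i^-$ be the sets of clauses in which variable $i$ occurs positively and negatively. We write $y(C')=\sum_{c\in C'}y_c$, and $e^c$ for a standard basis vector of $\mathbb R^C$. For $x\in[0,1]^V$, let $\sigma_c(x)$ be the sum of the values of the literals of $c$.

The dual LP relaxation minimizes

$$f(y)=\max_{x\in[0,1]^V}\sum_{c\in C}y_c(\sigma_c(x)-1)=\sum_{i\in V}\max\{y(C_i^+),y(C_i^-)\}-y(C) \tag{1}$$

subject to $0\le y\le w$. For feasible $y$, the number $w(C)+f(y)$ is an upper bound on the Max-SAT optimum. We call $d_i(y)=y(C_i^+)-y(C_i^-)$ the *excess* of variable $i$. A clause is *saturated* if $y_c=w_c$.

### 2.1 Iterations and Runs

Let $y$ be feasible and let $\theta\ge0$ be a threshold. A variable $i$ is *marked* if $|d_i(y)|>\theta$. A clause $c$ is *raisable* if $y_c<w_c-\theta$ and *lowerable* if $y_c>\theta$. The relaxed complementary slackness conditions require $\sigma_c\ge1$ for raisable clauses and $\sigma_c\le1$ for lowerable clauses. A clause that is neither imposes no condition, as one sees by eliminating $z_c$ from system (43) of Dlask and Werner (2024).

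Initially, each marked variable is fixed to true or false according to whether its excess is positive or negative, and its *cause vector* is $y^i=0$. The following rules are then applied in any order, until a contradiction is found or no rule applies.

1. If a raisable clause $c$ has one unfixed literal and all its other literals are false, make that literal true. The cause vector is $e^c$ plus the cause vectors of the other variables of $c$.
2. If all literals of a raisable clause $c$ are false, there is a contradiction. The certificate $\bar y$ is $e^c$ plus the cause vectors of the variables of $c$.
3. If a lowerable clause $c$ has exactly one true literal, on variable $i$, make its unfixed literals false. Their cause vector is $y^i-e^c$.
4. If a lowerable clause $c$ has true literals on two variables $i,j$, there is a contradiction, with $\bar y=y^i+y^j-e^c$.

If a contradiction is found, an *iteration* sets $y:=y+\alpha\bar y$. The step $\alpha$ is *maximal*: it is the largest number for which $0\le y+\alpha\bar y\le w$ and the excess of no marked variable passes beyond zero.

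**Definition 1.** Let $\rho\ge2$ be an integer. A *$\rho$-schedule* is a sequence $\theta_0>\dots>\theta_L>0$ with $\theta_0\ge\max_c w_c$, $\theta_{j+1}\ge\theta_j/\rho$, and $\theta_L\le1$. A *$\rho$-run* starts at $y=0$ and has one *phase* for each threshold of a $\rho$-schedule. In a phase, iterations are made until propagation finds no contradiction.

Both the propagation orders and the thresholds may depend on the instance and on the history of the run. Dlask and Werner use a 10-schedule with $\theta_0=w(C)$. Their implementation adds a test that ends a phase after a very small improvement. We treat such tests in Section 5.

### 2.2 Upper Bounds

Every certificate satisfies $\sum_c\bar y_c(\sigma_c(x)-1)\le-1$ for all $x\in[0,1]^V$ that agree with the marked variables (Dlask & Werner, 2024, (48d) and (50d)). No marked excess changes sign during an iteration, so the maximum in (1) at the new point is attained by such an $x$. Hence

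$$f(y+\alpha\bar y)\le f(y)-\alpha. \tag{2}$$

Moreover, $\bar y_c>0$ only for raisable clauses and $\bar y_c<0$ only for lowerable ones. Every constraint that can limit the step therefore has slack greater than $\theta$.

The first proposition makes the finiteness argument of Dlask and Werner quantitative. The second is the usual analysis of capacity scaling.

**Proposition 1.** *A $\rho$-run makes at most $2^{|V|}w(C)/\theta_L$ iterations.*

*Proof.* A cause vector or certificate is $\pm e^c$ plus the cause vectors of distinct variables fixed earlier. By induction, the $t$-th variable fixed by a rule has a cause vector of $\ell_1$-norm at most $2^{t-1}$, and $\|\bar y\|_1\le2^{|V|}$. Thus $\alpha\ge2^{-|V|}\theta_L$. The claim follows from (2), since $f(0)=0$ and $f\ge-w(C)$. □

**Proposition 2.** *If all clauses have at most two literals, each phase of a $\rho$-run has at most $2\rho(|V|+|C|)$ iterations.*

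*Proof.* The first phase has no iterations. At the end of a phase with threshold $\theta'$, set the unfixed variables to $\frac12$. As no rule applies, the resulting $x$ satisfies all the imposed conditions. So $\sigma_c(x)>1$ implies $y_c\le\theta'$, and $\sigma_c(x)<1$ implies $w_c-y_c\le\theta'$. Using $|\sigma_c(x)-1|\le1$, we get for every feasible $y'$

$$f(y)\le\theta'|V|+\sum_c y_c(\sigma_c(x)-1)\le\theta'(|V|+|C|)+\sum_c y'_c(\sigma_c(x)-1)\le\theta'(|V|+|C|)+f(y').$$

A certificate consists of the violated clause and at most two chains of inferences. Each chain uses a clause at most once and meets a marked variable only at its start. Hence $|\bar y_c|\le2$ for all $c$, and $|d_i(\bar y)|\le2$ for all marked $i$. Every step of the next phase is thus at least $\theta'/(2\rho)$, and (2) gives the claim. □

## 3. Propagation in Horn Instances

Our instances are built from two kinds of pieces. A *definite clause* has one positive literal (its *head*) and at most two negative literals (its *body*). We write it as an implication, or call it a unit clause if its body is empty.

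A *sink* on a variable $v$ with weight $\omega$ consists of the clauses $c=\neg v\vee v'$ and $c'=\neg v\vee\neg v'$, both of weight $\omega$, where $v'$ occurs nowhere else. Variables other than these $v'$ are *ordinary*. For a sink $S$, we put $e^S=\frac12(e^c+e^{c'})$.

### 3.1 Regular Points

A feasible point is *regular* if all excesses are non-negative and the two clauses of each sink have equal values. A sink is *open* if its clauses are raisable.

**Lemma 1.** *At a regular point, ordinary variables are fixed only to true, and only in the following ways:*

- *$v$ is marked, and $y^v=0$;*
- *(forward step) $v$ is the head of a raisable definite clause $c$ whose body is fixed, and $y^v=e^c+\sum_{u\in\mathrm{body}(c)}y^u$;*
- *(backward step) $v$ is in the body of a lowerable definite clause $c$ whose head $u$ is fixed, and $y^v=y^u-e^c$.*

*Call a variable derivable if it can be fixed by such steps. A contradiction is found if and only if the variable of some open sink is derivable. The iteration then has the form*

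$$y:=y+\beta(y^v+e^S) \tag{3}$$

*for an open sink $S$ on a fixed variable $v$. Here $\beta$ is the largest number that keeps $y$ feasible and all excesses non-negative. The new point is regular, and $f$ decreases by $\beta/2$.*

*Proof.* Marked variables are true. While all fixed ordinary variables are true, a definite clause can have no false head literal and no true body literal. On such a clause, Rules 2 and 4 never apply, Rule 1 is a forward step, and Rule 3 is a backward step.

In a sink, $v'$ has excess zero, so no rule applies before $v$ is fixed. If the sink is not open, no rule applies afterwards either. If it is open, Rule 1 fixes $v'$ using one of its clauses, and the other clause is violated. In both orders, the certificate is $2y^v+e^c+e^{c'}$. This gives (3) with $\beta=2\alpha$.

The excess is linear in $y$. Induction over the steps shows that $d_u(y^v)\ge0$ for every unmarked $u$, and $d_v(y^v)\ge1$ if $v$ is unmarked. The only non-zero excess of $e^S$ is $d_v(e^S)=-1$. So (3) can decrease only marked excesses. This proves the description of $\beta$ and the regularity of the new point. Finally, at a regular point, (1) equals minus the sum of $y_{c'}$ over the purely negative clauses $c'$. □

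### 3.2 Gates

A *line* from a list of variables $(u_1,\dots,u_r)$, possibly with repetitions, to a variable $m$ consists of the clauses

$$u_1\to t_1,\qquad t_1\wedge u_2\to t_2,\qquad\dots,\qquad t_{r-1}\wedge u_r\to t_r,$$

where $t_r=m$ and the other $t_i$ are new variables. A *gate* $L\rightleftarrows R$ consists of a *left line* from list $L$ and a *right line* from list $R$ to a common new variable, its *apex*. The apex and the variables $t_i$ of both lines are the *inner variables* of the gate.

**Definition 2.** A *network* consists of variables called *terminals*, gates on lists of terminals, and further definite clauses and sinks on terminals. Each gate has a positive *capacity*, and each further clause or sink has a positive weight. Let $M$ be the largest of these capacities and weights, and let $\Lambda=2\rho M$. The *instance* of the network is obtained as follows.

- The clauses of a left line get the capacity of the gate as their weight.
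- The clauses of a right line get weight $\Lambda$.
- A sink of weight $\Lambda/2$ is added on each apex.
- A unit clause of weight $r\Lambda$ is added on each terminal that has $r>0$ occurrences in right lists.

A regular point is *loaded* if the added sinks and unit clauses are saturated and each gate has a *flow* $\varphi$. This means that all clauses of its left line have value $\varphi$ and all clauses of its right line have value $\Lambda-\varphi$.

For a gate $G$, let $\gamma(G)$ be the indicator vector of its left line minus that of its right line. At a loaded point, inner variables have excess zero. Adding $\gamma(G)$ raises the flow by one. It changes the excess of each terminal by its number of occurrences in $R$ minus its number of occurrences in $L$. The box constraints of the gate say that its flow lies between zero and its capacity.

**Lemma 2.** *Let $M\ge1$. Every $\rho$-run on the instance of a network ends some phase with threshold at least $M$ at the loaded point where all flows, and the values of all further clauses and sinks, are zero. All excesses are zero at this point. The run gets there by one iteration per gate.*

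*Proof.* While $\theta\ge\rho M$, no sink is open at $y=0$. The first threshold below $\rho M$ is at least $M$. In its phase, a clause of weight at most $M$ and value zero is neither raisable nor lowerable.

We claim that $y$ keeps the following form during this phase. Some gates are *done*, meaning that their right line and the sink on their apex are saturated. The added unit clause on $v$ has value $\Lambda$ times the number of occurrences of $v$ in right lists of done gates. All other values are zero.

At such a point all excesses vanish, so nothing is marked. A done gate has no raisable clause, so none of its inner variables is fixed and it fixes nothing. The other gates have no lowerable clause. Terminals are therefore fixed only by the added unit clauses.

It follows that the derivable apexes are exactly those of the gates that are not done. The cause vector of such an apex is the indicator of its right line plus one unit clause for each entry of its right list. The step in (3) is $\beta=\Lambda$, and it makes that gate done. The phase ends when all gates are done. □

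At a loaded point, a gate with capacity $\omega$ is *open rightwards* if $\varphi<\omega-\theta$, and *open leftwards* if $\varphi>\theta$.

**Lemma 3.** *Let $G$ be a gate $L\rightleftarrows R$, and let the current point be loaded.*

*(a) If $G$ is open rightwards and all entries of $L$ are derivable, then so are all entries of $R$. The symmetric statement holds leftwards.*

*(b) Suppose a clause of $G$ fixes a terminal $q$. Then either $G$ is open rightwards, $q$ is in $R$, and all entries of $L$ were fixed before $q$, or the symmetric situation occurs leftwards. In particular, $G$ never fixes a terminal that occurs in both lists.*

*(c) If, in (b), $q$ occurs only as the first entry of its list, then*

$$y^q=\gamma(G)+\sum_{u\in L}y^u\qquad\text{or}\qquad y^q=-\gamma(G)+\sum_{u\in R}y^u,$$

*respectively, where entries are counted with repetitions.*

*Proof.* The left line is raisable exactly when $G$ is open rightwards. The right line is then lowerable, because $\Lambda\ge\omega$. The right line is raisable exactly when $G$ is open leftwards, and the left line is then lowerable. For (a), take forward steps along one line and backward steps along the other.

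Suppose a backward step on a clause of $G$ fixes some variable. The head of this clause is unmarked, and it was not fixed by a forward step on the same clause, since the body would then be fixed already. So the head is the apex, or it was fixed by a backward step on the next clause of the line. By induction, the step ends a chain of backward steps that starts at the apex, and the apex was fixed using the other line.

In particular, no backward step occurs in $G$ before the apex is fixed. The whole other line was therefore traversed by forward steps. A terminal can be fixed in $G$ only by a backward step, which proves (b). In case (c), the backward chain covers its whole line, and we add up the cause vectors from Lemma 1. □

## 4. An Exponential Lower Bound for Bounded Weights

**Theorem 1.** *For every integer $\rho\ge2$, there is a constant $K$ with the following property. For all integers $n,W\ge1$, there is a Weighted Max-SAT instance with at most $Kn$ variables and clauses, whose clauses are Horn and have at most three literals, and whose weights are integers not exceeding $KW$, on which every $\rho$-run makes at least $2^nW$ iterations with thresholds $\theta\ge1$.*

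For $W=1$, the weights are bounded by a constant. Consider Max-3SAT instances of size $N$ with integer weights at most $U$, where $N$ and $U$ exceed a constant depending on $\rho$, and let $\theta_L=1$. By Theorem 1 and Proposition 1, the worst-case number of iterations is $2^{\Theta(N)}U$, whether the propagation order and the schedule are chosen in the best or in the worst way.

Let us explain the idea. Level $k$ of the instance has two variables $a_k,b_k$, exactly one of which is marked. Deriving the other needs both variables of level $k-1$ twice, so the coefficients of the certificate double from level to level.

The difficulty is that each iteration moves excess from the marked variable to the unmarked one. If both became marked, the doubling would stop, and if neither were marked, the phase would end. Their total excess must therefore be very close to $2\theta$, although $\theta$ is not known in advance. We add a third variable $z_k$, whose excess the algorithm itself raises until it just exceeds $\theta$, and we tie the total to it.

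### 4.1 The Instance

The terminals are $g$ and $a_k,b_k,z_k,h_k$ for $0\le k\le n$. Let $\Gamma_k$ be the list $(a_k,a_k,b_k,b_k,z_k,z_k)$, and let $\Gamma_{-1}$ be empty. Let $\Delta$ be a list that contains each of $a_0,\dots,a_n,z_0$ twice and each of $z_1,\dots,z_n$ once. Put $E=4\rho$. The gates are as follows.

| Gate | Left list | Right list | Capacity |
|---|---|---|---|
| $G_k$, $0\le k\le n$ | $(a_k,\Gamma_{k-1})$ | $(b_k,\Gamma_{k-1})$ | $4$ |
| $P_k$, $0\le k\le n$ | $(a_k)$ | $(z_k,a_k,a_k,a_k)$ | $4$ |
| $T$ | $\Gamma_n$ | $(g,\Gamma_n)$ | $W+2$ |
| $H_1$ | $E$ copies of $h_0$ | $(h_1,a_1,z_1,\Delta)$ | $E$ |
| $H_k$, $2\le k\le n$ | $(h_{k-1},h_{k-1})$ | $(h_k,a_k,z_k)$ | $E$ |

The network further contains a unit clause $c_0$ on $h_0$ of weight $E$, a sink on $h_n$ of weight $E$, and a sink on $g$ of weight $W+2$. Let $\Phi$ be its instance. Each terminal occurs at most eight times in right lists. For fixed $\rho$, the instance $\Phi$ thus has $O(n)$ clauses and integer weights $O(W)$.

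Put $\delta_k=2^{1-k}$, and let $\zeta_k$ be the least multiple of $\delta_k$ greater than 1. So $\zeta_0=2$, and $\zeta_k=1+\delta_k$ for $k\ge1$. We denote the excesses of $a_k,b_k,z_k$ by $A_k,B_k,Z_k$.

### 4.2 The Early Phases

The gates $H_k$ serve only to create the initial excesses.

**Lemma 4.** *Every $\rho$-run on $\Phi$ enters its first phase with $\theta<2$ at a loaded point with the following properties.*

*(a) The flows of $G_k$, $P_k$, $T$ and the values of the sink on $g$ are zero, and*

$$A_k=2\zeta_k-\delta_k,\qquad B_k=0,\qquad Z_k=\zeta_k\qquad(0\le k\le n). \tag{4}$$

*(b) The clause $c_0$ is saturated, and $g,h_0,\dots,h_n$ have excess zero.*

*At every loaded point satisfying (b), no $h_k$ is derivable and the gates $H_k$ fix nothing.*

*Proof.* We begin with the last statement. Consider the set of all $h_k$ and all inner variables of the gates $H_k$. No member is marked, and no unit clause on a member is raisable. Both lists of each $H_k$ start with a member. So every clause of these gates has its head and one of its body variables in the set. Hence no member can be the first to be fixed, and these gates fix nothing.

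By Lemma 2, the run reaches the loaded point with zero flows and excesses at a threshold $\theta\ge M\ge E$. While $\theta\ge E$, nothing is marked and no unit clause is raisable, so nothing happens.

The first threshold below $E$ is at least 4. At this threshold, no gate is open leftwards and $G_n$ is not open rightwards. By Lemma 3(b), $b_n$ is not derivable, and hence neither is $g$. On the other hand, $h_0$ is fixed by $c_0$, and each $h_k$ with $k\ge1$ can be fixed by $H_k$ and in no other way. The iteration therefore uses the sink on $h_n$, and Lemma 3(c) gives

$$y^{h_n}=2^{n-1}E\,e^{c_0}+\sum_{k=1}^n2^{n-k}\gamma(H_k).$$

The maximal step is $\beta=2^{1-n}$. It saturates $c_0$ and gives $H_k$ the flow $\delta_k\le1$. The right lists now yield $A_0=Z_0=2$, and $A_k=2+\delta_k$, $Z_k=1+\delta_k$ for $k\ge1$. The excesses of the $h_k$ remain zero. So (a) and (b) hold.

It remains to show that nothing more happens while $\theta\ge2$. The variables $a_0$, $g$ and all $b_k$ are then unmarked. By Lemma 3(b), each of $a_0,b_0$ can be fixed only by $G_0$, after the other one. So neither is derivable. Each $b_k$ with $k\ge1$ can be fixed only by $G_k$, after $b_{k-1}$, and $g$ only by $T$, after $b_n$. Thus $g$ is not derivable. □

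### 4.3 The Slow Phase

**Lemma 5.** *If the first threshold below 2 in a $\rho$-run on $\Phi$ is at least 1, then its phase has at least $2^nW$ iterations.*

*Proof.* Let $\theta\in[1,2)$ be this threshold, and let $\tau_k$ be the least multiple of $\delta_k$ greater than $\theta$. Then $\zeta_k\le\tau_k\le2$. We prove by induction that the following holds after $t\le2^nW$ iterations of the phase.

(i) The point is loaded and satisfies Lemma 4(b). The flow of $T$ is $2^{-n}t$, and the sink on $g$ has value $2^{-n-1}t$.

(ii) The numbers $A_k,B_k,Z_k$ are non-negative multiples of $\delta_k$. The flows of $G_k$ and $P_k$ are $B_k$ and $Z_k-\zeta_k$, and

$$A_k+B_k=2Z_k-\delta_k. \tag{5}$$

(iii) Each level $k$ is either *untuned*, meaning $B_k<Z_k<\tau_k$ and $A_k\ge2$, or *tuned*, meaning $Z_k=\tau_k$ and $B_k\le\tau_k$.

For $t=0$, this follows from Lemma 4. Assume that it holds for some $t<2^nW$.

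*Marked variables.* By (ii), a variable among $a_k,b_k,z_k$ is marked if and only if its excess is at least $\tau_k$. On an untuned level, only $a_k$ is marked. On a tuned level, $z_k$ is marked and $A_k+B_k=2\tau_k-\delta_k$. The two summands cannot both be at least $\tau_k$, and they cannot both be at most $\tau_k-\delta_k$.

So exactly one of $a_k,b_k$ is marked on every level. Put $\varepsilon_k=1$ if it is $a_k$, and $\varepsilon_k=-1$ otherwise. Put $\eta_k=1$ if level $k$ is untuned, and $\eta_k=0$ otherwise.

*A contradiction is found.* If $\varepsilon_k=1$, the flow of $G_k$ is $B_k\le\theta<4-\theta$, so $G_k$ is open rightwards. If $\varepsilon_k=-1$, then $B_k>\theta$, so $G_k$ is open leftwards. The flow of $P_k$ is at most 1, so $P_k$ is open rightwards. By Lemma 3(a) and induction on $k$, all $a_k,b_k,z_k$ are derivable.

By (i), $T$ is open rightwards and the sink on $g$ is open. Hence the phase continues. The next iteration uses the sink on $g$, because $h_n$ is not derivable and the sinks on the apexes are saturated.

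*The certificate is unique.* The gates $H_k$ fix nothing, and no gate fixes a terminal that occurs in both its lists. So the unmarked one of $a_k,b_k$ can be fixed only by $G_k$. An unmarked $z_k$ can be fixed only by $P_k$, and in that case $a_k$ is marked. Finally, $g$ can be fixed only by $T$. By Lemma 3(b), all these variables are fixed before $g$.

Write $s_k=y^{a_k}+y^{b_k}+y^{z_k}$ and $s_{-1}=0$. For every propagation order, Lemma 3(c) gives

$$s_k=\varepsilon_k\gamma(G_k)+\eta_k\gamma(P_k)+2s_{k-1},\qquad y^g=\gamma(T)+2s_n.$$

Therefore

$$y^g=\gamma(T)+\sum_{k=0}^n2^{n+1-k}\big(\varepsilon_k\gamma(G_k)+\eta_k\gamma(P_k)\big). \tag{6}$$

*The step.* Consider (3) with $\beta=2^{-n}$. By (6), it changes the flow of $G_k$ by $\varepsilon_k\delta_k$ and the flow of $P_k$ by $\eta_k\delta_k$. A unit of flow in $G_k$ changes $(A_k,B_k,Z_k)$ by $(-1,1,0)$, and a unit of flow in $P_k$ changes it by $(2,0,1)$. Neither affects any other excess, and both preserve (5). The changes in $T$ and in the sink on $g$ together affect no excess.

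On an untuned level, each of $A_k,B_k,Z_k$ thus grows by $\delta_k$, and the level stays untuned or becomes tuned. On a tuned level, an amount $\delta_k$ moves from the marked one of $a_k,b_k$ to the unmarked one, and the level stays tuned.

All excesses remain non-negative. The flows of $G_k$ and $P_k$ remain in $[0,2]$, and the flow of $T$ remains at most $W$. So this step is admissible, and it establishes (i)–(iii) for $t+1$.

No larger step is admissible. Indeed, level 0 is always tuned, with $\{A_0,B_0\}=\{0,2\}$, and the step brings its marked excess exactly to zero. Hence the iteration uses $\beta=2^{-n}$. □

**Example 1.** Let $k=3$ and $\theta=1.6$, and measure excesses in units of $\delta_3=\frac14$. A variable is marked if its excess is at least 7. The triple $(A_3,B_3,Z_3)$ evolves as

$$(9,0,5),\ (10,1,6),\ (11,2,7),\ (10,3,7),\ \dots,\ (7,6,7),\ (6,7,7),\ (7,6,7),\ \dots$$

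The level is tuned after two iterations and later oscillates across the threshold.

*Proof of Theorem 1.* Take disjoint copies $\Phi_0,\dots,\Phi_I$ of $\Phi$, where $I=\lfloor\log_2\rho\rfloor$, and multiply the weights of $\Phi_i$ by $2^i$. The size and the weights are as claimed.

Consider a $\rho$-run on this union. Each certificate involves a single copy, and a phase ends only when no copy yields a contradiction. After division by $2^i$, the iterations in $\Phi_i$ therefore form a $\rho$-run on $\Phi$.

The first threshold below $\rho$ is at least 1, so it lies in $[2^i,2^{i+1})$ for some $i\le I$. For this $i$, the rescaled schedule has a threshold in $[1,2)$, and so its first threshold below 2 is at least 1. Lemma 5 applies. □

**Remark 1.** Exact line search does not help. In Lemmas 2 and 4, the step is limited by the box constraints. In Lemma 5, the slope of $f$ as a function of $\beta$ is $-\frac12$ up to $2^{-n}$, where it increases by at least $2^{n+1}$. Exact line search therefore takes the same steps.

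## 5. Arbitrary Thresholds

Theorem 1 assumes that every phase is completed. We now allow the threshold to change freely between iterations and obtain bounds linear in the weights, hence exponential in the input length. In the instances below, a large improvement is possible along a sum of two certificates. Each refutation finds only one of them, and that one admits only a small step. This resembles the textbook bad case for augmenting paths (Edmonds & Karp, 1972), except that no better choice is available.

### 5.1 Weighted Max-SAT

**Theorem 2.** *For all integers $\rho\ge2$ and $W\ge1$, there is a Horn Max-3SAT instance with 15 clauses and integer weights $O(\rho W)$ with the following property. Make the first iteration of a $\rho$-run, followed by $t<W$ iterations with arbitrary thresholds $\theta\ge0$, arbitrary propagation orders, and steps not exceeding the maximal one. Then $f$ exceeds its minimum by more than $3W-\frac32t$, and propagation still finds a contradiction for every $\theta<1$.*

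*Proof.* Let $M=6W+1$. The network consists of

- a gate $G$ of the form $(a,a)\rightleftarrows(g,b,b')$ with capacity $M$,
- the clauses $b\to a$ and $b'\to a$ and a sink on $g$, all of weight $M$,
- a unit clause $c_0$ on $a$ of weight 3.

Its instance has 15 clauses. By Lemma 2, the first iteration leads to the loaded point with zero flow. From there, give the gate flow $M$, both implications value $M$, and the sink on $g$ value $M/2$. All excesses remain zero, and $f$ drops by $M/2>3W$. So the gap after the first iteration exceeds $3W$.

We show that all later points are loaded and satisfy $d_a=d_g=0$ and

$$(3-y_{c_0})+d_b+d_{b'}=3. \tag{7}$$

At such a point, only the sink on $g$ can be open. The variable $g$ can be fixed only by $G$. By Lemma 3(b), $G$ therefore does not fix $a$, and it fixes no other terminal before $a$. Backward steps on the two implications also come after $a$.

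Hence $a$ is fixed by $c_0$ or by an implication whose body is marked. If $c$ denotes this clause, then $y^g=\gamma(G)+2e^c$. The update (3) subtracts $2\beta$ from one of the three terms in (7), and adds $\beta$ to each of $d_b$ and $d_{b'}$. This preserves the invariant, also for a non-maximal step. The chosen term decreases by at least $\beta$, so $\beta\le3$ and $f$ decreases by at most $\frac32$.

Finally, let $t<W$ and $\theta<1$. The flow and the values of the implications and of the sink on $g$ are at most $6t<M-1$. So the gate is open rightwards, the implications are raisable, and the sink is open. Some term in (7) is at least 1, so $a$ and $g$ are derivable. □

**Remark 2.** The implementation of Dlask and Werner lowers $\theta$ whenever the gain of an iteration is below $10^{-12}(w(C)+f(y))$. For $\rho=10$, our instance has $w(C)=146M+3$, and each of the $W$ iterations after the first gains between $\frac34$ and $\frac32$ under maximal steps. For $W=10^8$, the test is not triggered in these iterations, so at least $10^8$ iterations are spent on 15 clauses. For $W=10^{10}$, each of them triggers the test, and the algorithm stops more than $2\cdot10^{10}$ above the optimum.

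### 5.2 Weighted CSP

In the dual LP relaxation of a binary WCSP with costs $c$ (Dlask & Werner, 2024, Section 5), one minimizes $\sum_u y_u$ subject to non-negativity of the slacks

$$s_{uk}=y_u-\sum_{v}y_{uk,v}-c_{uk},\qquad s_{uk,vl}=y_{uk,v}+y_{vl,u}-c_{uk,vl},$$

where $v$ ranges over the neighbours of $u$. We call $(u,k)$ a *label*, $\{(u,k),(v,l)\}$ a *pair*, and both of them *tuples*.

Tuples with slack greater than $\theta$ are *marked* and are removed initially. A pair can be removed once one of its labels is removed. A label can be removed once all its pairs on some edge are removed. Propagation stops at the first *wipe-out*, i.e., as soon as some variable has lost all its labels.

The certificate can be described by passing requests backwards from the wipe-out.

- For the wiped-out variable $u$, set $\bar y_u=-1$ and send one request to each of its labels.
- A label $(u,k)$ that was removed using the edge $\{u,v\}$ and has $r$ requests subtracts $r$ from $\bar y_{uk,v}$. It sends $r$ requests to each of its pairs on that edge.
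- The pairs on an edge $\{u,v\}$ that were removed because of $(u,k)$ jointly add a number $r$ to $\bar y_{uk,v}$ and send $r$ requests to $(u,k)$.
- Marked tuples pass on no requests.

In the third item, taking $r$ to be the *sum* of the requests of these pairs gives the *chronological* certificate (Dlask & Werner, 2024, Algorithm 4). Taking their *maximum* gives the *anti-chronological* certificate used by VAC. In both cases, a step $\alpha$ lowers the bound by $\alpha$.

**Theorem 3.** *For every integer $W\ge1$, there are binary WCSPs $X$ and $Y$ with at most nine variables, domain size four, and costs in $\{0,-3,-24W\}$, such that the following holds. The algorithm starts at $y=0$ and may use arbitrary thresholds $\theta\ge0$, propagation orders, and feasible steps.*

*(a) On $X$ with either kind of certificate, and on $Y$ with chronological certificates, each of the first $W$ iterations lowers the bound by at most $\frac32$. Before each of them, propagation reaches a wipe-out for every $\theta\le1$. The initial bound exceeds the LP optimum by at least $3W$.*

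*(b) On $Y$, the first iteration with an anti-chronological certificate and the largest feasible step lowers the bound by at least $6W$.*

The instances express linear equations by binary constraints, in the spirit of Průša and Werner (2015). Instance $Y$ also uses the pattern from Appendix B of Dlask and Werner (2024), in which one label serves two requests.

*Proof.* The domain is $\{0,1,2,3\}$. We specify the *light* tuples and call all others *heavy*. Variable $p$ has light labels $0,1,2$. Variable $q$ has light labels $0,1,2,3$ in $X$, and $0,1,3$ in $Y$. All other variables have light labels $0,1$. Each relation below defines an edge, whose light pairs are the pairs of light labels that satisfy it. Brackets denote truth values.

- Both instances: $m=[p\ne0]$, $\ m=[q\ne0]$, $\ t_1=[q=3]$, $\ t_1\ne t_2$, $\ t_2\ne t_3$, $\ t_3\ne t_1$.
- Only $X$: $h=[p=1]$, $\ h'=[p=2]$, $\ h=[q=1]$, $\ h''=[q=2]$, $\ h'=h$, $\ h''=h$.
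- Only $Y$: $h=[p\ne0]$, $\ h=[q=1]$.

Let $Q_i=\{(m,1),(q,i)\}$ and, in $Y$, let $R_i=\{(h,1),(p,i)\}$. Heavy tuples have cost $-24W$, the pair $Q_1$ has cost $-3$, and the other light tuples have cost 0.

For (a), we maintain the following invariant. After $t\le W$ iterations, all heavy slacks are at least $24W-12t>3$. In $X$, we have $s(Q_1)+s(Q_2)=3$. In $Y$, we have $s(R_1)=s(R_2)=3-s(Q_1)$. All other light slacks are zero.

If $\theta\ge3$, no light tuple is marked. Every light label has a light pair on each of its edges, so there is then no wipe-out. Any iteration thus has $\theta<3$, and all heavy tuples are marked in it.

*The common part of all refutations.* The light labels and pairs of the triangle $t_1,t_2,t_3$ form a cycle through six labels. On every edge outside the triangle, the two labels 0 form an unmarked light pair. Among the labels $(u,0)$ with $u\ne t_2,t_3$, the first to be removed can therefore only be $(t_1,0)$, using an edge of the triangle. This requires that $(t_1,1)$ was removed earlier, since removals can enter the cycle nowhere else. It is then a wipe-out.

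So none of these labels $(u,0)$ is removed before the wipe-out, and the wipe-out occurs in the triangle. Its two light labels trace back along the cycle to $(t_1,1)$, which receives two requests.

We trace the removals further back, using that a removal cannot depend on a later one or on one of these labels 0. The label $(t_1,1)$ was removed because of $(q,3)$, and $(q,3)$ because of $(m,1)$. The label $(m,1)$ was not removed using the edge to $q$, as its pair with $(q,3)$ was still present. So it was removed because of $(p,1)$ and $(p,2)$, each of which receives two requests. We also get $\bar y_{m1,q}=2$, which contributes $+2$ to the rate of change of the slack of each light $Q_i$ with $i\in\{1,2\}$.

*Instance $X$.* The label $(p,1)$ was removed because of $(h,1)$. The label $(p,2)$ was removed because of $(h',1)$, and this because of $(h,1)$. So $(h,1)$ receives four requests. It was removed because of $(q,1)$, or because of $(h'',1)$ and hence $(q,2)$.

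The label $(q,i)$ in question was removed using the edge to $m$. Its pair $Q_i$ was removed before both of its labels, so $Q_i$ is marked. It receives four requests. In total, $s(Q_i)$ changes at rate $-2$ and $s(Q_{3-i})$ at rate $+2$, and the other light slacks do not change. Sums and maxima agree, as each is taken over a single non-zero request.

*Instance $Y$.* Each $(p,i)$ was removed using the edge to $h$, so $R_1$ and $R_2$ receive two requests each. By the invariant, they are both marked or both unmarked.

If they are marked, their slacks change at rate $-2$, and $s(Q_1)$ changes at rate $+2$. If they are unmarked, both were removed because of $(h,1)$. This label was removed because of $(q,1)$, and $Q_1$ is marked. The chronological certificate sends four requests along this chain. Then $s(R_1)$ and $s(R_2)$ change at rate $+2$, and $s(Q_1)$ at rate $-2$. The anti-chronological certificate sends two requests and changes no light slack.

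*Conclusion.* In all cases of (a), some slack of at most 3 decreases at rate 2, so $\alpha\le\frac32$. All entries of $\bar y$ have absolute value at most 4, and the entries $\bar y_{uk,v}$ of heavy labels are zero. Heavy slacks thus decrease at rate at most 8, i.e., by at most 12 per iteration. This preserves the invariant.

If $\theta\le1$, the invariant implies that $Q_1$ or $Q_2$ is marked in $X$, and that $Q_1$ or both $R_i$ are marked in $Y$. The removals traced above then lead to a wipe-out.

In $X$, the average of a certificate for $i=1$ and one for $i=2$ changes no light slack. It admits the step $3W$ from $y=0$, which bounds the initial gap.

In $Y$, the only marked light tuple in the first iteration is $Q_1$. The anti-chronological certificate changes no light slack and has entries of absolute value at most 2, so it admits the step $6W$. This proves (b) and completes (a). □

## 6. Conclusion

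We have shown that the finiteness guarantee given by capacity scaling cannot be strengthened to a polynomial bound by any choice of the propagation order, either for Weighted Max-SAT or for VAC. For Max-3SAT with completed phases and schedules of bounded ratio, the worst-case number of iterations is exponential even for constant weights. For Max-2SAT, it is polynomial.

Our lower bounds concern directions obtained from a single refutation. In the Max-SAT instance and in instance $X$ of Section 5, combining two certificates already permits a long step, so methods that combine certificates are not ruled out. We also leave open whether Theorem 1 holds when all weights equal 1, and whether VAC with capacity scaling is pseudo-polynomial on binary WCSPs with finite costs.
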